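# Exact Efficiency Bounds for Hammerstein Dynamics with a Hölder Nonlinearity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the finite impulse response of a Hammerstein system can be identified when the static nonlinearity is known only to be Hölder continuous, with a given exponent $\beta\in(0,1]$. The input is i.i.d. with a density bounded above and away from zero on an interval. The output has an unknown offset and is disturbed by an unknown linear process with finite moments. We construct an explicit two-stage estimate that is asymptotically normal at rate $M^{-1/2}$, where $M$ is the number of measurements. For noise with a smooth innovation density and a filter that has no zeros on the unit circle, we prove that its covariance is locally asymptotically minimax whenever $\beta\notin\{1/4,1/6,1/8,\ldots\}$. The optimal covariance is a step function of $\beta$. For $\beta>1/4$ it equals the Cramér–Rao bound for a nonlinearity of known shape. Each of the points $1/4,1/6,\ldots$ is a jump for some noise law, and Gaussian noise produces no jumps.**

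***Index Terms*—Asymptotic efficiency, Hammerstein system, minimax bound, nonparametric regression, parameter estimation.**

## I. Introduction

The linear block of a Hammerstein system can be identified without a parametric model of the nonlinear block. Hasiewicz and Mzyk [1] do this by estimating the inner signal nonparametrically and then applying least squares. Suppose the nonparametric error is $O(M^{-\tau})$. Their Theorems 3 and 4 give the impulse response with error $O(N^{-\min(1/2,a)})$ in probability, where $N\sim M^{\tau/(1+a)}$ and $a>0$. The best choice, $a=1/2$, yields $O(M^{-\tau/3})$, which is $O(M^{-2/15})$ for their kernel estimate. Instrumental-variable and recursive schemes are studied in [2], [3].

The rate $M^{-1/2}$ itself is available from correlation methods [4], [5]. Linton and Mammen [6] give a limit theory for a least squares treatment of the same structure, with a smooth nonlinearity and parametric filters. For *linear* systems, the Cramér–Rao bound can be attained without knowing the noise density; see [7], [8] and, for finite impulse response (FIR) systems in i.i.d. noise, the recent work of Liu and Mu [9]. These results leave open the optimal covariance when the nonlinearity is unknown, possibly rough, and the noise is non-Gaussian.

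This note answers that question, under the assumptions of Section II. We define matrices $\Gamma_1\le\Gamma_2\le\cdots$ and prove the following.

1. If $\beta>1/(2K+2)$, an explicit estimate attains covariance $\Gamma_K/M$ without a noise model.
2. If $K=1$ or $\beta<1/(2K)$, and the noise is regular, no estimate does better in the local minimax sense, even one that knows the noise law.
3. For every $K\ge2$ there are a system and a regular noise with $\Gamma_{K-1}<\Gamma_K$.

Thus the smoothness of the nonlinearity, which governs the rate in [1], affects only the constant, and it does so in steps. To our knowledge this dependence has not been found before.

Several tools are borrowed. Projection on higher derivatives of a likelihood appears in Waterman and Lindsay [10]. Higher-order orthogonality, and its dependence on non-Gaussianity, is studied for partially linear models in [11], [12]. Our bias correction is in the spirit of higher-order influence functions [13]. The weighting of many moment conditions follows [14], [15]. Random bump priors and the exponent $1/4$ are familiar from the estimation of quadratic functionals and variances [16], [17].

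## II. Statement of the Problem

We observe $\{(u_k,y_k)\}_{k=1}^M$ from the system

$$y_k=d+\sum_{i=0}^s\gamma_i\mu(u_{k-i})+z_k, \tag{1}$$

where $d$ is an unknown constant.

*Assumption 1:* The function $\mu$ is nonconstant on $[0,1]$ and, for a known $\beta\in(0,1]$,

$$\|\mu\|_\beta=\sup|\mu|+\sup_{u\ne u'}\frac{|\mu(u)-\mu(u')|}{|u-u'|^\beta}<\infty .$$

*Assumption 2:* The order $s\ge1$ is known and $\gamma_0=1$. We set $\gamma_i=0$ outside $\{0,\ldots,s\}$.

*Assumption 3:* The inputs are i.i.d. on $[0,1]$, with an unknown density bounded above and away from zero.

*Assumption 4:* The noise is $z_k=\sum_{i\ge0}\omega_i\varepsilon_{k-i}$ with $\sum|\omega_i|<\infty$. The $\varepsilon_k$ are i.i.d., have all moments finite, and are independent of the input. Neither the filter nor the law of $\varepsilon_k$ is known.

The next condition is needed for the lower bound but not for the convergence of the estimate.

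*Assumption 5 (of order $K$):* The transfer function $\sum_k\omega_ke^{-\mathrm ik t}$ has no real zeros, and $\varepsilon_k$ has a density $f\in C^K(\mathbb R)$ with $\int_{f>0}(f^{(r)})^2/f<\infty$ for $1\le r\le K$.

Write $w=\mu-E\mu(u_1)$ and $\sigma^2=Ew(u_1)^2>0$. The parameter of interest is $\theta=(\gamma_1,\ldots,\gamma_s)^T$. For fixed $x\in\mathbb R^s$, the local risk of an estimate $\check\theta$ is

$$\mathcal R_M(\check\theta;\varrho,\ell)=\sup E'\min\{M[x^T(\check\theta-\theta')]^2,\ \ell\}. \tag{2}$$

The supremum is over systems $(\mu',\theta',d')$ with $\|\mu'-\mu\|_\beta+|\theta'-\theta|+|d'-d|\le\varrho$. The input and noise laws are held fixed, and $E'$ is expectation under the primed system.

## III. Background of the Approach

An error $\delta$ in the estimate of $w(u_k)$ shifts the residuals near time $k$ by $\delta\gamma$. A nonlinear function of the residuals can exploit the shape of the noise law. However, it acquires bias terms of orders $\delta,\delta^2,\ldots$, and those larger than $M^{-1/2}$ must be cancelled. This leads to the following definition.

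Let $\mathcal T$ be the real span of the functions $\cos(\nu\cdot z)$ and $\sin(\nu\cdot z)$, where $\nu=(\nu_j)_{j\in\mathbb Z}$ is a finitely supported rational sequence. This space is translation invariant. It is dense in $L^2$ of every probability law on sequences. Put $\partial_j=\partial/\partial z_j$ and $\partial_\gamma=\sum_j\gamma_j\partial_j$, and let

$$\mathcal LF=\big(E\partial_1F(z),\ldots,E\partial_sF(z),\ E\partial_\gamma F(z),\ldots,E\partial_\gamma^KF(z)\big).$$

With $\varphi(\nu)=Ee^{\mathrm i\nu\cdot z}$,

$$\mathcal Le^{\mathrm i\nu\cdot z}=\varphi(\nu)\big(\mathrm i\nu_1,\ldots,\mathrm i\nu_s,\ \mathrm i\nu\cdot\gamma,\ldots,(\mathrm i\nu\cdot\gamma)^K\big). \tag{3}$$

The polynomials in (3) are linearly independent because $\gamma_0=1$, and $\varphi\ne0$ near the origin. Hence $\mathcal L$ maps a finite-dimensional subspace $\mathcal T_0\subset\mathcal T$ onto $\mathbb R^{s+K}$. In particular, a small violation of a constraint on $\mathcal LF$ can be removed by adding a small element of $\mathcal T_0$.

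Define the matrix $\Gamma_K$ by

$$x^T\Gamma_Kx=\sigma^{-2}\inf\{\operatorname{Var}F(z):F\in\mathcal T,\ \mathcal LF=(x,0)\}. \tag{4}$$

The right side is a quadratic form, being the square of a quotient of a Hilbertian seminorm. Restricting attention to linear functions of the noise gives the second-order bound

$$x^T\Gamma_Gx=\sigma^{-2}\inf\{\operatorname{Var}(a\cdot z):a_j=x_j\ (1\le j\le s),\ a\cdot\gamma=0\},$$

where $a$ is finitely supported.

*Theorem 1:* Let Assumptions 1–4 hold.

(a) We have $\Gamma_1\le\Gamma_2\le\cdots\le\Gamma_G$, with equality throughout for Gaussian noise.

(b) Under Assumption 5 of order $K$, there are unique centered, square integrable functions $S_1,\ldots,S_s,H_1,\ldots,H_K$ of the noise such that, for all $F\in\mathcal T$,

$$E[FS_j]=E\partial_jF,\qquad E[FH_r]=E\partial_\gamma^rF .$$

Their Gram matrix $G$ is invertible, and $\Gamma_K$ is the leading $s\times s$ block of $\sigma^{-2}G^{-1}$.

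*Proof:* See Appendix A.

The $S_j$ are the scores of the impulse response, and $H_1$ is the score of the gain. So $\Gamma_1$ is the Cramér–Rao bound when the noise law is known and $\mu$ is known up to gain and offset.

## IV. Two-Stage Identification of Linear Dynamics

Fix $K\ge1$ with $\beta>1/(2K+2)$, and choose $\alpha\in(0,1)$ such that $(1-\alpha)\beta(K+1)>1/2$. Put

$$B=\lceil M^{1-\alpha}\rceil,\quad J=\lceil1/\alpha\rceil,\quad p=\lceil\log M\rceil,\quad n_0=\lfloor M/\log M\rfloor .$$

Reserve $2J+3$ initial blocks of $n_0$ instants, separated by gaps of $2s$. The remaining instants, less $p+2s$ at each end, form the *main segment*. Its length $n$ satisfies $n/M\to1$. We write $\operatorname{avg}$ and $\langle\cdot,\cdot\rangle$ for the sample mean and sample covariance over the block or segment in use.

Enumerate all finitely supported rational sequences as $\nu^{(1)},\nu^{(2)},\ldots$, with repetitions allowed, so that $\nu^{(l)}$ is supported in $[-l,l]$ and $|\nu^{(l)}|_1\le l$. Only the first $p$ are used. Complex $p$-vectors are identified with real $2p$-vectors, and $\Psi(z)=(e^{\mathrm i\nu\cdot z})_\nu\in\mathbb R^{2p}$.

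*Stage 1 (Nonparametric):* Divide $[0,1]$ into $B$ equal cells. From a pair of blocks, form the function

$$\tilde w(u)=\frac{n_0+1}{N_A+1}\,\langle1_A(u_k),y_k\rangle,\qquad u\in A. \tag{5}$$

Here $N_A$ counts the inputs of the first block that lie in cell $A$, and the covariance is taken over the second block. Blocks 1 and 2 give $\tilde w_0$. Block 3 gives the correlation estimate

$$\tilde\gamma_j=\frac{\langle\tilde w_0(u_k),y_{k+j}\rangle}{\langle\tilde w_0(u_k),y_k\rangle},\qquad 0\le j\le s,$$

and we write $\tilde\theta=(\tilde\gamma_1,\ldots,\tilde\gamma_s)^T$. The other $J$ pairs of blocks give further copies $\tilde w_1,\ldots,\tilde w_J$ of (5).

*Stage 2 (Parametric):* Form the residuals $r_k=y_k-\sum_i\tilde\gamma_i\tilde w_0(u_{k-i})$ and their shifts $r^k=(r_{k+j})_j$. With $\lambda_\nu=\mathrm i\nu\cdot\tilde\gamma$, put

$$V_\nu=\sum_{j=0}^J\frac{(-\lambda_\nu)^j}{j!}\prod_{l=1}^j(\tilde w_l-\tilde w_0),\qquad X_{k,\nu}=e^{\mathrm i\nu\cdot r^k}V_\nu(u_k). \tag{6}$$

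Over the main segment compute

$$\hat m_\nu=\langle X_{k,\nu},\tilde w_0(u_k)\rangle,\qquad \hat\varphi_\nu=\operatorname{avg}X_{k,\nu},\qquad \hat\sigma^2=\langle\tilde w_0(u_k),\tilde w_0(u_k)\rangle .$$

Let $\hat D$ be the real $2p\times(s+K)$ matrix formed from the complex rows

$$\hat\varphi_\nu\,(\mathrm i\nu_1,\ldots,\mathrm i\nu_s,\lambda_\nu,\ldots,\lambda_\nu^K).$$

Let $\hat C$ be the sample covariance matrix of $\Psi(r^k)$ plus $I/p$. Let $\hat\Lambda$ consist of the first $s$ rows of $(\hat D^T\hat C^{-1}\hat D)^{-1}\hat D^T\hat C^{-1}$. The estimate is

$$\hat\theta=\tilde\theta+\hat\Lambda\hat m/\hat\sigma^2 . \tag{7}$$

If an inverse does not exist, set $\hat\theta=0$.

*Theorem 2:* Let Assumptions 1–4 hold and let $\beta>1/(2K+2)$. Then

$$\sqrt M(\hat\theta-\theta)\to N(0,\Gamma_K)\quad\text{in distribution}.$$

Moreover, for every $x$ and $\ell$,

$$\lim_{\varrho\to0}\limsup_{M\to\infty}\mathcal R_M(\hat\theta;\varrho,\ell)\le x^T\Gamma_Kx .$$

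*Proof:* See Appendix B.

*Remark 1:* As in [1], Stage 1 may use another method. Suppose that $\mu$ is bounded, $\sigma^2>0$, and the first two blocks provide some $\tilde w_0$ with $\|\tilde w_0-w\|_\infty=O(M^{-\tau})$ in probability, where $\tau>1/(2K+2)$. Then (7) with $V_\nu=1$ has the same normal limit, with no Hölder or density condition (see the end of Appendix B). At the usual nonparametric rate $\tau=\beta/(2\beta+1)$, this version requires $\beta>1/(2K)$. The factor $V_\nu$ extends the range to $\beta>1/(2K+2)$.

## V. Optimality of the Scheme

*Theorem 3:* Let Assumptions 1–5 hold, the last of order $K$. Suppose that $K=1$ or $\beta<1/(2K)$. Then, for every $\varrho,\ell>0$ and $x\ne0$,

$$\liminf_{M\to\infty}\inf_{\check\theta}\mathcal R_M(\check\theta;\varrho,\ell)\ge\frac{v}{1+4\pi^2v/\ell},\qquad v=x^T\Gamma_Kx .$$

The infimum is over all estimates, including those that use the input and noise laws.

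*Proof:* See Appendix C.

Theorems 2 and 3 together give the main result.

*Theorem 4:* Let $\beta\in(0,1]\setminus\{1/4,1/6,1/8,\ldots\}$ and $K=\max\{1,\lfloor1/(2\beta)\rfloor\}$. Under Assumptions 1–5, the last of order $K$,

$$\lim_{\ell\to\infty}\lim_{\varrho\to0}\liminf_{M\to\infty}\inf_{\check\theta}\mathcal R_M(\check\theta;\varrho,\ell)=x^T\Gamma_Kx\qquad\text{for all }x,$$

and the estimate (7) attains this value.

*Remark 2:* At $\beta=1/(2K)$ with $K\ge2$, the same theorems place the minimax constant between $x^T\Gamma_{K-1}x$ and $x^T\Gamma_Kx$. We do not determine it there.

*Remark 3:* If $E\mu(u_1)=0$ or $\sum_i\gamma_i\ne0$, Theorems 3 and 4 remain true when $d$ is known. In that case the systems used in Appendix C can all be given the same $d$.

## VI. Example

Let $s=1$, $\gamma=(1,g)$ and $z_k=\varepsilon_k$. Put $h_r=(-1)^rf^{(r)}/f$, with $h_0=1$. Integration by parts gives

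$$S_1=h_1(z_1),\qquad H_r=\sum_{j=0}^r\binom rj g^jh_{r-j}(z_0)h_j(z_1). \tag{8}$$

By Theorem 1, $1/(\sigma^2\Gamma_K)$ is the squared distance from $S_1$ to the span of $H_1,\ldots,H_K$.

Take $g=-1$ and $f(t)=t^5e^{-t}/120$ for $t>0$. Then $h_1=1-5/t$ and $h_2=1-10/t+20/t^2$, so

$$Eh_1^2=\tfrac14,\qquad Eh_1h_2=-\tfrac16,\qquad Eh_2^2=\tfrac23 .$$

Here $H_1\perp H_2$ and $EH_2^2=19/12$. The squared distances are $1/8$ for $K=1$ and $1/8-1/57$ for $K=2$. The resulting variances are as follows.

| Case | Asymptotic variance times $\sigma^2$ |
|---|---|
| Optimal, $\beta>1/4$ | $8$ |
| Optimal, $1/6<\beta<1/4$ | $456/49\approx9.31$ |
| Second-order bound $\Gamma_G$ | $12$ |

A jump can occur at any of the thresholds.

*Theorem 5:* Let $K\ge2$, $s=1$ and $g^K\ne g$. There is an i.i.d. noise satisfying Assumption 4 and Assumption 5 of every order for which

$$\Gamma_1=\cdots=\Gamma_{K-1}<\Gamma_K .$$

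*Proof:* See Appendix D.

## VII. Conclusion

Under Assumptions 1–4, the FIR part of a Hammerstein system can be identified at rate $M^{-1/2}$ by a noniterative scheme, for any Hölder exponent of the nonlinearity. For regular noise and noncritical exponents, the scheme also has the best possible covariance. Ignorance of the nonlinearity then costs nothing if $\beta>1/4$ or the noise is Gaussian. In the other cases the cost is exactly $\Gamma_K-\Gamma_1$. The results are asymptotic and use the values of $s$ and $\beta$. The critical exponents and adaptation to unknown $\beta$ remain open.

## Appendix

We write $Z=\tilde O(a_M)$ if $Z/(a_MM^\eta)\to0$ in probability for every $\eta>0$. Thus powers of $p$ are $\tilde O(1)$, and so is $\max_{k\le M}|z_k|$, by Assumption 4. Bounds involving $\nu$ come from conditional moment bounds that are uniform in $\nu$, so they hold simultaneously for the $p$ frequencies. The symbol $\mathsf P$ denotes integration over the input law, with all estimated quantities held fixed.

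Two standard facts are used.

- **Finite dependence.** Consider an average of at least $n_0$ terms that, conditionally on a $\sigma$-field, are bounded by $b$ and are independent when more than $2p+2s$ apart. By Chebyshev's inequality, it differs from its conditional mean by $\tilde O(bM^{-1/2})$.
- **The Efron–Stein inequality** [18]. A square integrable function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\frac12\sum_lE|\Phi-\Phi^{(l)}|^2$, where $\Phi^{(l)}$ has the $l$th variable resampled.

### A. Proof of Theorem 1

(a) Increasing $K$ adds constraints in (4), which gives monotonicity.

For rational $a$, consider $N\sin(a\cdot z/N)\in\mathcal T$ as the integer $N\to\infty$. Its variance tends to $\operatorname{Var}(a\cdot z)$, and its image under $\mathcal L$ tends to $(a_1,\ldots,a_s,a\cdot\gamma,0,\ldots,0)$. Rational approximation and correction in $\mathcal T_0$ give $\Gamma_K\le\Gamma_G$.

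Now let the noise be Gaussian, let $\mathcal LF=(x,0)$, and put $a=E\nabla F(z)$. Gaussian integration by parts gives $\operatorname{Cov}(F,a\cdot z)=\operatorname{Var}(a\cdot z)$, so $\operatorname{Var}F\ge\operatorname{Var}(a\cdot z)$. Since $a_j=x_j$ and $a\cdot\gamma=0$, we obtain $\Gamma_K\ge\Gamma_G$.

(b) With the map $H$ of Lemma 7, take $S_j=H(e_j)$ and $H_r=H(\gamma^{\otimes r})$, where $e_j$ is the $j$th unit sequence. They are unique because $\mathcal T$ is dense, and linearly independent because $\mathcal L$ is onto. The least variance of an $L^2$ function whose inner products with them are $(x,0)$ equals $(x,0)^TG^{-1}(x,0)$. By density and correction in $\mathcal T_0$, the infimum over $\mathcal T$ is the same. ∎

### B. Proof of Theorem 2

We work along an arbitrary sequence of systems converging to $(\mu,\theta,d)$ in the distance used in (2), and suppress its index. Absorb the convergent constant $d+E\mu(u_1)\sum_i\gamma_i$ into $z_k$. This does not change (4), and now $y_k=\sum_i\gamma_iw(u_{k-i})+z_k$.

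Let $\bar w$ be the function equal to $E[w(u_1)\mid u_1\in A]$ on each cell $A$. Put

$$\rho=w-\bar w,\qquad \delta=w-\tilde w_0,\qquad \xi=\tilde w_0-\mathsf P\tilde w_0,\qquad g=\gamma-\tilde\gamma,$$

$$\kappa=\min\{\alpha/2,\ (1-\alpha)\beta,\ (1-\alpha)\beta(K+1)-\tfrac12\}>0,\qquad e_M=M^{-1/2-\kappa}.$$

Assumption 1 gives $\|\rho\|_\infty=O(B^{-\beta})$, so $\|\rho\|_\infty^{K+1}=O(e_M)$. Lemma 6 gives

$$\|\delta\|_\infty+\|\xi-w\|_\infty+\|V_\nu-1\|_\infty=\tilde O(M^{-\kappa}),\qquad |g|=\tilde O(M^{-1/2}). \tag{9}$$

Note that $g_0=0$. We abbreviate $\lambda_\nu$ to $\lambda$; it is purely imaginary and $\tilde O(1)$.

*Step 1: Removal of the Stage 1 fluctuations.* We claim that, for $\zeta\in\{1,\xi\}$,

$$\mathsf P[\zeta V_\nu e^{\lambda\delta}]=\mathsf P[\zeta e^{\lambda\rho}]-\lambda\,\mathsf P[\zeta(\tilde w_1-\bar w)]+\tilde O(e_M). \tag{10}$$

Let $\Delta=\bar w-\tilde w_0$. Telescoping the products in (6) yields

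$$V_\nu=\sum_{j=0}^J\frac{(-\lambda\Delta)^j}{j!}+\sum_{l=1}^J(\tilde w_l-\bar w)Q_l,\qquad Q_l=\sum_{j=l}^J\frac{(-\lambda)^j}{j!}\Delta^{j-l}\prod_{i=1}^{l-1}(\tilde w_i-\tilde w_0).$$

Since $\|\Delta\|_\infty=\tilde O(M^{-\alpha/2})$ and $J\alpha\ge1$, the first sum is $e^{-\lambda\Delta}+\tilde O(e_M)$ uniformly. As $\delta-\Delta=\rho$, it produces the first term of (10).

The functions $\zeta(Q_1e^{\lambda\delta}+\lambda)$ and $\zeta Q_le^{\lambda\delta}$, $l\ge2$, have supremum norm $\tilde O(M^{-\kappa})$. Given the noise, each is independent of the corresponding $\tilde w_l$. Lemma 6(c) bounds their integrals against $\tilde w_l-\bar w$ by $\tilde O(e_M)$. This proves (10). The same lemma shows that the second term of (10) is $\tilde O(M^{-1/2})$.

*Step 2: Factorization.* Let $\mathcal G$ be generated by the noise and all inputs entering Stage 1. We have

$$r_k=z_k+\sum_i[\tilde\gamma_i\delta(u_{k-i})+g_iw(u_{k-i})].$$

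Separating the terms that contain $u_k$ gives

$$X_{k,\nu}=Y_{k,\nu}U_\nu(u_k),\qquad U_\nu=V_\nu\exp\{\lambda\delta+\mathrm i(\nu\cdot g)w\}.$$

Here $|Y_{k,\nu}|=1$, and $Y_{k,\nu}$ is independent of $u_k$ given $\mathcal G$. Put $\varphi^*_\nu=\operatorname{avg}E[Y_{k,\nu}\mid\mathcal G]$. Finite dependence, (9) and (10) give

$$\hat\varphi_\nu=\varphi_\nu^*\,\mathsf PU_\nu+\tilde O(M^{-1/2})=\varphi^*_\nu\,\mathsf Pe^{\lambda\rho}+\tilde O(M^{-1/2}). \tag{11}$$

By (9), the differences $X_{k,\nu}\xi(u_k)-e^{\mathrm i\nu\cdot z^k}w(u_k)$ have a $\mathcal G$-measurable bound of order $\tilde O(M^{-\kappa})$. Their conditional means average to $\varphi_\nu^*\mathsf P[\xi U_\nu]$. Finite dependence also gives

$$\operatorname{avg}\xi(u_k)=\operatorname{avg}w(u_k)+\tilde O(e_M)=\tilde O(M^{-1/2}).$$

Therefore

$$\hat m_\nu=\varphi^*_\nu\,\mathsf P[\xi U_\nu]+W_\nu+\tilde O(e_M),\qquad W_\nu=\langle e^{\mathrm i\nu\cdot z^k},w(u_k)\rangle . \tag{12}$$

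*Step 3: Regression form.* Expand $U_\nu$ to first order in $g$ and use (10):

$$\mathsf P[\xi U_\nu]=\mathsf P[\xi e^{\lambda\rho}]-\lambda\,\mathsf P[\xi(\tilde w_1-\bar w)]+\mathrm i(\nu\cdot g)\sigma^2+\tilde O(e_M).$$

This quantity is $\tilde O(M^{-\kappa})$, since $\mathsf P\xi=0$. Also $\mathsf Pe^{\lambda\rho}=1+\tilde O(M^{-\kappa})$. Eliminating $\varphi^*_\nu$ by (11), we get

$$\varphi_\nu^*\mathsf P[\xi U_\nu]=\hat\varphi_\nu\left\{\frac{\mathsf P[\xi e^{\lambda\rho}]}{\mathsf Pe^{\lambda\rho}}-\lambda\,\mathsf P[\xi(\tilde w_1-\bar w)]+\mathrm i(\nu\cdot g)\sigma^2\right\}+\tilde O(e_M).$$

As a function of complex $\lambda$, the ratio is analytic and $O(\|\xi\|_\infty)$ on the disk $|\lambda|\,\|\rho\|_\infty\le1/2$. It vanishes at zero and has real Taylor coefficients. By Cauchy's estimate, its Taylor polynomial of degree $K$ approximates it at $\lambda_\nu$ within $\tilde O(\|\rho\|_\infty^{K+1})=\tilde O(e_M)$.

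Consequently there is a random vector $\eta\in\mathbb R^K$, the same for all frequencies, such that

$$\hat m=\hat D\begin{pmatrix}\sigma^2(\theta-\tilde\theta)\\ \eta\end{pmatrix}+W+\tilde O(e_M). \tag{13}$$

*Step 4: Convergence of the weights.* Let $D$ be the matrix formed from the rows (3), let $C=\operatorname{Cov}\Psi(z)+I/p$, and form $\Lambda$ from them as in Stage 2.

Changing $\varepsilon_l$ by $t$ changes $\sum_ke^{\mathrm i\nu\cdot z^k}$ by at most $c_l|t|$, where $\max_lc_l\le|\nu|_1|\omega|_1$ and $\sum_lc_l\le n|\nu|_1|\omega|_1$. The Efron–Stein inequality therefore gives

$$\operatorname{avg}e^{\mathrm i\nu\cdot z^k}=\varphi(\nu)+\tilde O(M^{-1/2}).$$

The same holds for sums and differences of two frequencies. Together with (9), this shows that $\hat D-D$, $\hat C-C$ and $\hat\sigma^2-\sigma^2$ are $\tilde O(M^{-\kappa})$.

For large $M$, the frequencies in use include those of $\mathcal T_0$ for the limiting system. Hence the least singular value of $D$ is bounded away from zero. The eigenvalues of $C$ lie in $[1/p,p+1]$. It follows that $\Lambda=\tilde O(1)$ and $\hat\Lambda-\Lambda=\tilde O(M^{-\kappa})$.

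Now $\hat\Lambda\hat D=(I,0)$ and $W=\tilde O(M^{-1/2})$. Thus (7) and (13) give

$$\hat\theta-\theta=\sigma^{-2}\Lambda W+\tilde O(e_M). \tag{14}$$

*Step 5: Limit law.* Put $F_M=x^T\Lambda\Psi$, so that $x^T\Lambda W=\langle F_M(z^k),w(u_k)\rangle$. Let $v_M=\sigma^{-2}\operatorname{Var}F_M(z)$.

The coefficient vector $\Lambda^Tx$ minimizes $a^TCa$ subject to $D^Ta=(x,0)$. In particular $\mathcal LF_M=(x,0)$, so $v_M\ge x^T\Gamma_Kx$ when the system is fixed.

Conversely, take any $F$ that is admissible in (4) for the limiting system. For large $M$ it is a combination of a constant and the entries of $\Psi$. An $o(1)$ correction in $\mathcal T_0$ makes it admissible for the $M$th system. Its coefficients stay bounded, so the contribution of $I/p$ tends to zero. Hence $\limsup v_M\le x^T\Gamma_Kx$, with $\Gamma_K$ evaluated at the limit.

Given the noise, $\sqrt M\sigma^{-2}x^T\Lambda W$ is a sum of independent centered terms, each $\tilde O(M^{-1/2})$. By Step 4, its conditional variance is $v_M+o(1)$ in probability. By the Lindeberg theorem and (14), the characteristic function of $\sqrt Mx^T(\hat\theta-\theta)$ at $t$ is $e^{-v_Mt^2/2}+o(1)$.

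For a fixed system, this proves the normal limit. Along any convergent sequence of systems, it bounds the limit superior of the expected truncated loss by $x^T\Gamma_Kx$. Choosing nearly worst systems in (2), with $\varrho\to0$ along a diagonal sequence, proves the second assertion. ∎

For Remark 1, take $J=0$, $\rho=\delta$ and $\kappa=\min\{\tau,(K+1)\tau-\frac12,\frac14\}$. Then (10) is an identity without its second term. The remaining steps use only Lemma 6(a) and apply unchanged.

### C. Proof of Theorem 3

Let $(h_1,\ldots,h_s,\eta_1,\ldots,\eta_K)^T=\sigma^{-2}G^{-1}(x,0)$. Extend $h$ by zeros to a sequence, and put

$$b=h+\eta_1\gamma,\qquad S_*=H(b)+\sum_{r=2}^K\eta_rH_r .$$

Theorem 1(b) gives

$$\sum_{j=1}^s x_jh_j=v,\qquad \sigma^2ES_*^2=v. \tag{15}$$

Put $R=\sqrt\ell/(2v)$, and for $|t|\le R$ let $g^t=\gamma+tb/\sqrt M$. All estimates below are uniform in $t$.

*Step 1: The prior.* If $K=1$, put $\delta=0$ and omit all terms involving cells.

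Otherwise choose $\epsilon>0$ and $\alpha'$ with $\beta(1+\epsilon)<\alpha'<1/(2K)$. Divide $[0,1]$ into $B'=\lceil M^{1+\epsilon}\rceil$ equal cells. For each cell $A$, let $\chi_A$ be the trapezoid that vanishes outside $A$ and equals one on $A$, except for linear end pieces of length $1/(B'\log M)$. Let $w_A=E[w(u_1)\mid u_1\in A]$.

Let $\psi$ be the centered logistic density with scale $a=M^{-\alpha'}$. It satisfies $|\psi^{(r)}|\le C_ra^{-r}\psi$. Define

$$\psi_{A,t}=\psi+\frac{t\,w_A}{\sqrt M}\sum_{r=2}^K\eta_r(-1)^r\psi^{(r)} .$$

Since $M^{-1/2}a^{-K}\to0$, we have $\psi_{A,t}/\psi\to1$ uniformly. For large $M$, $\psi_{A,t}$ is therefore a probability density. Its mean is zero because only derivatives of order at least two occur.

Draw independent $\xi_A\sim\psi_{A,t}$ and set $\delta=\sum_A\xi_A\chi_A$. Consider the system

$$\mu'=E\mu(u_1)+g_0^t(w+\delta),\qquad \gamma'=g^t/g_0^t,\qquad d'=d+E\mu(u_1)\sum_i(\gamma_i-\gamma_i').$$

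Its output is

$$y_k=\text{const}+\sum_ig_i^t\,(w+\delta)(u_{k-i})+z_k, \tag{16}$$

where the constant does not depend on $t$ or $\delta$. If $\sum_i\gamma_i\ne0$, the change in $d$ can instead be put into the constant term of $\mu'$. If $E\mu(u_1)=0$, there is no change in $d$. This justifies Remark 3.

With probability tending to one, $\max_A|\xi_A|\le a\log^2M$. On that event,

$$\|\delta\|_\beta=O\big(a\log^2M\,(B'\log M)^\beta\big)\to0 .$$

So the system lies in the neighborhood in (2) with probability tending to one. Moreover, $\gamma'=\gamma+th/\sqrt M+O(1/M)$.

*Step 2: A derivative identity.* Let $E_t$ include the average over the $\xi_A$. Let $T$ be a trigonometric polynomial, with rational frequencies, in the data. The index $l$ ranges over $1-s,\ldots,M$, and $b_{\cdot-l}$ denotes $b$ shifted by $l$. The derivative of the output (16) with respect to $\xi_A$ is

$$c_A=\sum_l\chi_A(u_l)g^t_{\cdot-l}.$$

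Differentiate $E_tT$ in $t$. In the terms that come from the prior, integrate by parts $r$ times in $\xi_A$. Then apply Lemma 7 conditionally on the inputs and the $\xi_A$. This gives $\frac d{dt}E_tT=E_t[TS]$, where

$$S=\frac1{\sqrt M}\left\{\sum_l(w+\delta)(u_l)H(b_{\cdot-l})+\sum_A\frac{\psi(\xi_A)}{\psi_{A,t}(\xi_A)}\,w_A\sum_{r=2}^K\eta_rH(c_A^{\otimes r})\right\}$$

and $E_tS=0$.

*Step 3: The information.* We show that $E_tS^2\to v$. Let $N_A$ count the $u_l$ in $A$. Since the input density is bounded and $M/B'\to0$, binomial moment bounds give, for every fixed $r$,

$$\sum_AEN_A^r=O(M),\qquad \sum_AE(N_A^r-N_A)=O(M^2/B')=o(M). \tag{17}$$

First replace $\delta$ by $0$ and $\psi/\psi_{A,t}$ by $1$, which are their means. Given the inputs and the noise, the resulting error is a sum of independent centered terms indexed by $A$. We have $E_t\xi_A^2=o(1)$, $\psi/\psi_{A,t}-1=o(1)$ and $|c_A|_2=O(N_A)$. By Lemma 7 and (17), the mean square error is

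$$o(1)\,M^{-1}\sum_AEN_A^{2K}=o(1).$$

Next, $\sum_Aw_Ac_A^{\otimes r}$ is obtained by convolving the tensor

$$\mathsf T_{l_1\ldots l_r}=\sum_Aw_A\prod_{i=1}^r\chi_A(u_{l_i})$$

with $g^t$ in each coordinate. This operation has norm at most $|g^t|_1^r$ on $\ell^2(\mathbb Z^r)$.

By (17), the entries of $\mathsf T$ whose indices are not all equal have expected sum of squares $o(M)$. The diagonal entries are the values at $u_l$ of $\sum_Aw_A\chi_A^r$, and this function tends to $w$ in $L^2(\mathsf P)$. By Lemma 7, we may thus replace $\mathsf T$ by the diagonal tensor with entries $w(u_l)$, at a cost of $o(1)$ in mean square.

The $w(u_l)$ are independent, centered and independent of the noise. The remaining terms are therefore orthogonal in $l$, and replacing $g^t$ by $\gamma$ also costs $o(1)$. We arrive at

$$S=M^{-1/2}\sum_lw(u_l)S_{*,l}+o(1)\quad\text{in mean square},$$

where $S_{*,l}$ is $S_*$ shifted by $l$. Orthogonality, stationarity and (15) give $E_tS^2\to v$.

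*Step 4: The risk bound.* We use the argument of van Trees; see [19]. Let $q(t)=R^{-1}\cos^2(\pi t/2R)$ on $[-R,R]$, so that $\int q'^2/q=\pi^2/R^2$. Put $m(t)=E_tT$. Steps 2 and 3 give $m'(t)^2\le(v+o(1))\operatorname{Var}_tT$. By integration by parts and the Cauchy–Schwarz inequality,

$$1=\int qm'\,dt+\int q'(m-t)\,dt\le\Big(v+o(1)+\frac{\pi^2}{R^2}\Big)^{1/2}\Big(\int qE_t(T-t)^2dt\Big)^{1/2}. \tag{18}$$

The $o(1)$ does not depend on $T$. By density in $L^2$ of the mixture law, (18) extends to every bounded statistic.

Take for $T$ the projection of $\sqrt Mx^T(\check\theta-\theta)/v$ on $[-R,R]$. By (15) and the expansion of $\gamma'$,

$$v^2(T-t)^2\le\min\{M[x^T(\check\theta-\theta')]^2,\ell\}+o(1).$$

The loss is bounded, so systems outside the neighborhood contribute $o(1)$. Hence, uniformly over estimates,

$$\mathcal R_M(\check\theta;\varrho,\ell)\ge\frac{v^2}{v+\pi^2/R^2}-o(1)=\frac v{1+4\pi^2v/\ell}-o(1).\qquad∎$$

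### D. Proof of Theorem 5

We use the notation of Section VI. By (8), the component of $S_1$ orthogonal to $H_1$ is $e/(1+g^2)$, where $e=h_1(z_1)-gh_1(z_0)$. Also

$$E[eH_r]=(g^r-g)m_r,\qquad m_r=E[h_1(\varepsilon_0)h_r(\varepsilon_0)].$$

The equality $\Gamma_k=\Gamma_1$ holds exactly when $e$ is orthogonal to $H_2,\ldots,H_k$. It thus suffices to find $f$ with $m_2=\cdots=m_{K-1}=0$ and $m_K\ne0$.

Let $\phi$ be the standard normal density. The functions $\phi,\phi^{(3)},\ldots,\phi^{(K+1)}$ are linearly independent. We can therefore choose smooth, compactly supported $v_2,\ldots,v_K$ with

$$\int v_l\phi=0,\qquad \int v_l^{(r+1)}\phi=-1\{r=l\}\quad(2\le r\le K).$$

For small $t=(t_2,\ldots,t_K)$, the density $f=\phi\,(1+\sum_lt_lv_l)$ satisfies all the required conditions. For $r\ge2$,

$$m_r=\int h_1^{(r)}f=-\int\Big[\log\Big(1+\sum_lt_lv_l\Big)\Big]^{(r+1)}f=t_r+O(|t|^2).$$

The map $t\mapsto(m_2,\ldots,m_K)$ is smooth. By the inverse function theorem, its range contains a neighborhood of zero. ∎

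### E. Technical Lemmas

*Lemma 6:* In the setting of Appendix B, let $\tilde w$ be given by (5). Let $\zeta$ be a bounded function which, given the noise, is independent of the inputs entering the statistic concerned. Then:

(a) Over a block, $\langle\zeta(u_k),y_{k+j}\rangle=\gamma_j\mathsf P[\zeta w]+\tilde O(\|\zeta\|_\infty M^{-1/2})$ for $0\le j\le s$.

(b) $\|\tilde w-\bar w\|_\infty=\tilde O(M^{-\alpha/2})$.

(c) $\mathsf P[\zeta(\tilde w-\bar w)]=\tilde O(\|\zeta\|_\infty M^{-1/2})$.

*Proof:* Condition on the noise and on $\zeta$. The outputs are bounded by $Z=\max_k|z_k|+O(1)=\tilde O(1)$.

(a) We may center $\zeta$. Then $\zeta(u_k)y_{k+j}$ has conditional mean $\gamma_j\mathsf P[\zeta w]$. Apply finite dependence to these terms and to $\operatorname{avg}\zeta(u_k)$.

(b) Let $P_A$ be the probability of cell $A$, which is of order $1/B$, and put $\varkappa_A=P_A(n_0+1)/(N_A+1)$. The terms $(1_A(u_k)-P_A)y_k$ are $s$-dependent and bounded by $Z$. They have mean $P_A\bar w_A$ and variance at most $Z^2P_A$, where $\bar w_A$ is the value of $\bar w$ on $A$.

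Split them into $s+1$ subsequences of independent terms. Apply Bernstein's inequality to these and to the cell counts, with a union bound over the cells. This gives

$$\max_A\big|\langle1_A(u_k),y_k\rangle/P_A-\bar w_A\big|+\max_A|\varkappa_A-1|=\tilde O(\sqrt{B/M}),$$

and (b) follows.

(c) Let $\zeta_A$ be the conditional mean of $\zeta$ on $A$, and let $\zeta'=\zeta_A\varkappa_A$ on $A$. Then $\mathsf P[\zeta\tilde w]=\langle\zeta'(u_k),y_k\rangle$, and $\zeta'$ is independent of the second block. By (a),

$$\mathsf P[\zeta(\tilde w-\bar w)]=\sum_AP_A\zeta_A\bar w_A(\varkappa_A-1)+\tilde O(\|\zeta\|_\infty M^{-1/2}).$$

We have $E\varkappa_A=1-(1-P_A)^{n_0+1}$, so the mean of the sum is $\|\zeta\|_\infty$ times an exponentially small factor.

Resampling one input changes at most two terms of the sum. Each changes by $O(\|\zeta\|_\infty n_0P_A^2/(N+1)^2)$, where $N$ is the binomial count of the other $n_0-1$ inputs in that cell. Since

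$$E(N+1)^{-4}\le24\,E\frac1{(N+1)(N+2)(N+3)(N+4)}\le\frac{24}{(n_0P_A)^4},$$

the Efron–Stein inequality bounds the variance of the sum by $O(\|\zeta\|_\infty^2/n_0)$. ∎

*Lemma 7:* Let Assumptions 4 and 5 hold, the latter of order $K$. For each $1\le r\le K$ there is a bounded linear map $H$ from $\ell^2(\mathbb Z^r)$ to the centered square integrable functions of the noise such that

$$E[F(z)H(\mathsf T)]=\sum_{j\in\mathbb Z^r}\mathsf T_j\,E\partial_{j_1}\cdots\partial_{j_r}F(z),\qquad F\in\mathcal T .$$

This map commutes with time shifts.

*Proof:* By the Riesz theorem and the density of $\mathcal T$, it suffices to prove that

$$|E\nabla^rF(z)|_2^2\le C\operatorname{Var}F(z).$$

The shift property then follows from uniqueness and stationarity.

Write $F(z)=\tilde F(\varepsilon)$. The tensor $E\nabla^r\tilde F$ is obtained from $E\nabla^rF$ by applying the adjoint noise filter in each coordinate. That filter has a bounded inverse on $\ell^2(\mathbb Z)$. It is therefore enough to bound $E\nabla^r\tilde F$.

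Let $h_j=(-1)^jf^{(j)}/f$. For $1\le j\le K$, the derivative $f^{(j)}$ vanishes almost everywhere on $\{f=0\}$ and is integrable by the Cauchy–Schwarz inequality. Integration by parts gives $Eh_j(\varepsilon_0)=0$ and, for a multi-index $a$ of order $r$,

$$E\partial^a\tilde F=E\Big[(\tilde F-E\tilde F)\prod_lh_{a_l}(\varepsilon_l)\Big].$$

The products on the right have uniformly bounded $L^2$ norms. Those with different supports are orthogonal. At most $2^r$ multi-indices share a support, and each accounts for at most $r!$ entries of the tensor. Bessel's inequality gives the required bound. ∎
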